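# Point-Based Search with the Optimal Accuracy Exponent for One-Sided Partially Observable Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

One-sided partially observable stochastic games (one-sided POSGs) model a defender who faces a perfectly informed attacker. Heuristic search value iteration (HSVI) solves them to any precision $\epsilon$, and its convergence proof allows about $\epsilon^{-(n-1)}$ iterations when beliefs range over $n$ states. We ask for the best exponent that any algorithm can achieve. For $K$ action-observation pairs of the defender and discount factor $\gamma$, define $\kappa$ by

$$\frac1\kappa=\frac{2}{n-1}+\frac{\log(1/\gamma)}{\log K}.$$

Our results are (1) a deterministic point-based algorithm whose running time has an exponent of $1/\epsilon$ arbitrarily close to $\kappa$, (2) $\epsilon$-optimal strategies for both players with the same exponent, and (3) a proof that, for every $n\ge2$, $K\ge2$ and rational $\gamma\in(0,1)$, a smaller exponent would refute the Strong Exponential Time Hypothesis.

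## Introduction

A defender who patrols a facility or searches for an intruder seldom knows where the attacker is, or how much the attacker has seen. A safe assumption is that she sees everything. Horák, Bošanský, and Pěchouček (2017) studied such situations as one-sided POSGs and adapted HSVI to them. Their main theorem (Theorem 3 of their paper) states that the algorithm reaches any precision $\epsilon$. The proof packs the belief simplex with balls of radius $O(\epsilon)$. For a fixed game with $n$ states, it gives $\epsilon^{-(n-1)}$ iterations up to a logarithmic factor.

Attempts to lower this exponent meet two natural barriers. One can approximate the convex value function on the whole simplex, but a general convex function needs on the order of $\epsilon^{-(n-1)/2}$ linear pieces. One can also truncate the game and work with the histories of the defender, but there are on the order of $\epsilon^{-d}$ of them, where $d=\log K/\log(1/\gamma)$.

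In a POMDP, the two approaches combine readily: we search a shallow tree and use a coarse value function at its leaves. In a game, a history does not determine a belief. The beliefs at all leaves depend on one hidden strategy of the attacker, and they all move when that strategy is revised.

Our main contribution is an algorithm that passes both barriers, together with a matching conditional lower bound. Its exponent $\kappa$ is strictly smaller than both $(n-1)/2$ and $d$ in every game. For $n=21$, $K=4$ and $\gamma=0.9$, the packing exponent is $20$, the two barriers are $10$ and $13.2$, and $\kappa\approx5.7$.

First, we store a coarse value function in a table that answers queries quickly. Second, we replace the forward exploration of HSVI by a search that solves many stages with a nearly linear number of leaf evaluations. Third, we combine the two and extract strategies. Finally, we show that hidden lotteries of the attacker can read a belief digit by digit, and we use this to prove the lower bound.

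## Related Work

HSVI for POMDPs is due to Smith and Simmons (2004). Their later analysis (Smith and Simmons 2005) combines arguments based on dimension and on histories, using the fact that deep beliefs need little accuracy. Our choice of search depth rests on the same fact.

The closest works are (Horák, Bošanský, and Pěchouček 2017) and its journal version (Horák et al. 2023), which adds full proofs and strategy extraction. HSVI has since been extended to public observations (Horák and Bošanský 2019), general zero-sum POSGs (Delage et al. 2024), and constrained games (Kaplowitz et al. 2026). Leclère (2026) reviews and improves iteration bounds for related methods in stochastic programming. Finite-horizon POMDPs are PSPACE-complete (Papadimitriou and Tsitsiklis 1987), also with an adversarial initial state (Brice et al. 2026). To our knowledge, no published work obtains the exponent $\kappa$ for one-sided POSGs.

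We borrow several techniques. The table adapts the polytope approximations of Dudley (1974) and Bronshteyn and Ivanov (1975), in the parametrization of Minty (1962). Arya, da Fonseca, and Mount (2017) give fast queries to such approximations.

Splitting a game into a trunk and subgames follows Burch, Johanson, and Bowling (2014), and nested cutting planes appear in (Blanchard, Zhang, and Jaillet 2023). Dong et al. (2022) minimize sums of low-dimensional convex functions with a nearly linear number of oracle calls by querying one term at a time. Our Lemma 4 is an analogue for minimax problems with inexact oracles, with a different proof.

The lower bound uses the idea of representing a parabola by repeated folding (Ben-Tal and Nemirovski 2001; Yarotsky 2017). It also checks a random clause, as Papadimitriou and Tsitsiklis do.

## Two-Player One-Sided POSGs

A game $G=\langle\mathcal S,\mathcal A_1,\mathcal A_2,\mathcal O,\mathcal T,\mathcal R\rangle$ has finite sets of states, actions and observations. It starts in a state drawn from a belief $b^0$. In state $s$, the players simultaneously choose $a\in\mathcal A_1$ and $a'\in\mathcal A_2$. Player 1 earns $\mathcal R(s,a,a')$, and an observation $o$ and a new state $s'$ are drawn with probability $\mathcal T_{s,a,a'}(o,s')$.

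Player 1 sees only his actions and observations, and he maximizes the expected reward discounted by $\gamma\in(0,1)$. Player 2 sees the entire past, and she minimizes it. We rescale the rewards to $[0,1-\gamma]$, so all values lie in $[0,1]$.

Player 1 often knows part of the state, such as his own position. We therefore let the game come with a partition of $\mathcal S$ into *cells*, such that $b^0$ is supported in one cell, and the current cell and the pair $(a,o)$ determine the next cell. Every belief below is supported in one cell. The *width* $n$ is the size of the largest cell, and the *branching* is $K=|\mathcal A_1||\mathcal O|$. If either equals 1, we replace it by 2. Every game admits the trivial partition, with $n=|\mathcal S|$.

All data are rational and given by explicit tables. Let $\ell$ be $\lceil1/(1-\gamma)\rceil$ plus the encoding length of $(G,\gamma,b^0,\epsilon)$, where $0<\epsilon<1$. For a fixed game and $\epsilon$ a power of $1/2$, we have $\ell=O(\log(1/\epsilon))$. Time is measured on a random-access machine with logarithmic cost.

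### Value of the Game

Extend the value function $v^*$ to nonnegative vectors by positive homogeneity.

**Definition 1.** A vector $\alpha\in[0,1]^C$ on a cell $C$ is *valid* if $\langle\alpha,b\rangle\le v^*(b)$ for all $b\in\Delta(C)$. A *$\delta$-evaluator* is a procedure that, given a rational belief $b$, returns a valid $\alpha$ with $v^*(b)\le\langle\alpha,b\rangle+\delta$.

An evaluator thus supplies both an $\alpha$-vector for the lower bound and a point for the upper bound, as an update of HSVI does. The procedure that always returns $0$ is a $1$-evaluator.

We use two facts from (Horák, Bošanský, and Pěchouček 2017, Lemma 1 and Theorems 1 and 2), proved in full in (Horák et al. 2023).

First, $v^*$ is a supremum of linear functions with coefficients in $[0,1]$. Hence it is convex and $1$-Lipschitz in $\|\cdot\|_1$. The valid vectors form a compact convex set, so at every belief some valid vector attains $v^*$.

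Second, $v^*$ satisfies the Bellman equation. For $q\in\mathbb R_+^{C\times\mathcal A_2}$, write

$$(\operatorname{mar}q)(s)=\sum_{a'}q(s,a'),\qquad (T_{ao}q)(s')=\sum_{s,a'}q(s,a')\,\mathcal T_{s,a,a'}(o,s'),$$

and let $r_a(s,a')=\mathcal R(s,a,a')$. Then

$$v^*(y)=\min_{\operatorname{mar}q=y}F(q),\qquad F(q)=\max_a\Big[\langle r_a,q\rangle+\gamma\sum_ov^*(T_{ao}q)\Big].\tag{1}$$

## Value Backup

This section prepares two standard tools: a backup over several stages, and a cutting-plane method.

### Multi-Stage Value Backup

We use the sequence form (Koller, Megiddo, and von Stengel 1996). Consider the tree of action-observation histories $h$ of length at most $k$. It has $m\le K^k$ leaves and at most $2K^k$ nodes.

A *plan* of player 1 is a vector $x\ge0$ with $x_\emptyset=1$, $\sum_ax_{ha}=x_h$ and $x_{hao}=x_{ha}$. A *flow* of player 2 from $b$ consists of vectors $q_h\ge0$ at the inner nodes with $\operatorname{mar}q_h=y_h$, where $y_\emptyset=b$ and $y_{hao}=T_{ao}q_h$. By induction,

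$$\|y_h\|_1\le1,\qquad\sum_{|h|=i}x_h\|y_h\|_1=1\quad(0\le i\le k).\tag{2}$$

The reward of the first $k$ stages is the bilinear function

$$\Lambda(x,q)=\sum_{|h|<k}\gamma^{|h|}\sum_ax_{ha}\langle r_a,q_h\rangle\in[0,1].$$

From now on, $\sum_h$ ranges over the leaves.

**Lemma 1.** *For each leaf, let $D_h$ be a nonempty compact convex set of valid vectors, and let $f_h(y)=\max_{\beta\in D_h}\langle\beta,y\rangle$. With $q$ ranging over flows from $b$ and $x$ over plans,*

$$V(b):=\min_q\max_x\Big[\Lambda(x,q)+\gamma^k\sum_hx_hf_h(y_h)\Big]=\max_{x,\;z_h\in x_hD_h}\min_q\Big[\Lambda(x,q)+\gamma^k\sum_h\langle z_h,y_h\rangle\Big].\tag{3}$$

*We have $V\le v^*$, with equality if each $D_h$ contains all valid vectors. If each $D_h$ is the convex hull of a given finite set, a valid $\alpha$ with $\langle\alpha,b\rangle=V(b)$ can be found in time polynomial in $K^k$ and the length of the data.*

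*Proof.* The pairs $(x,z)$ form a compact convex set, so (3) follows from the minimax theorem.

For a fixed flow, the maximum over $x$ equals $U_\emptyset$, where $U_h=f_h(y_h)$ at the leaves and $U_h=\max_a[\langle r_a,q_h\rangle+\gamma\sum_oU_{hao}]$ elsewhere. If all $f_h=v^*$, induction and (1) give $U_h\ge v^*(y_h)$, with equality when every $q_h$ attains the minimum in (1). So $V=v^*$ in this case, and $V\le v^*$ in general.

For finitely generated $D_h$, dualizing the inner minimum on the right of (3) gives a linear program. Take an optimal $(x,z)$ and extend $z$ to the inner nodes by

$$z_h(s)=\min_{a'}\sum_a\Big[x_{ha}r_a+\gamma\sum_oT_{ao}^\top z_{hao}\Big](s,a').$$

By backward induction, the inner minimum over flows from any $b'$ equals $\langle z_\emptyset,b'\rangle$. This is at most $V(b')\le v^*(b')$, and it equals $V(b)$ when $b'=b$. Since $z_\emptyset\ge0$, we can take $\alpha=z_\emptyset$. □

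### Cutting Planes

The next lemma is the method of inscribed ellipsoids (Tarasov, Khachiyan, and Erlikh 1988), with an accuracy certificate in the sense of Nemirovski, Onn, and Rothblum (2010). We include its proof because we need this precise form. We take as known that, in a full-dimensional rational polytope given by inequalities, an inscribed ellipsoid with at least $0.99$ of the maximum volume can be found in polynomial time (Khachiyan and Todd 1993; Grötschel, Lovász, and Schrijver 1988).

**Lemma 2.** *Let $X\subset\mathbb R^N$ be a nonempty rational polytope given by inequalities, and let $0<\sigma\le\Omega$ be rational. There is a deterministic procedure that proposes points $x_j\in X$ and, after each, receives a rational affine function $g_j$ (a cut) with $g_j(x_j)\ge0$ and $|g_j|\le\Omega$ on $X$. After $O(N\log(4\Omega/\sigma))$ proposals, it returns a probability vector $\lambda$ with*

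$$\sum_j\lambda_jg_j(x)>-\sigma\qquad\text{for all }x\in X.$$

*The proposals have length polynomial in that of $(X,\Omega,\sigma)$, regardless of the cuts. The running time is polynomial in this length and the lengths of the cuts.*

*Proof.* If a cut is constant on $X$, we stop and give it weight one. This covers the case where $X$ is a point. Otherwise, choose coordinates on its affine hull so that $X$ is full-dimensional and lies in the unit ball $\mathbb B$. Normalize $\operatorname{vol}\mathbb B=1$, and let $W(P)$ be the largest volume of an ellipsoid in a polytope $P$.

We claim that if $E,E'\subseteq P$ are ellipsoids and the center of $E$ is not interior to $E'$, then

$$\operatorname{vol}E\cdot\operatorname{vol}E'\le\tfrac89W(P)^2.\tag{4}$$

By affine invariance, take $E=\mathbb B$ and $E'=c+A\mathbb B$, where $A$ is positive definite with least eigenvalue $\theta$.

If $\theta\le1/2$, we use the ellipsoid $c/2+\frac12(I+A)\mathbb B\subseteq P$. Its squared volume is at least $\frac{(1+\theta)^2}{4\theta}\det A\ge\frac98\det A$.

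If $\theta>1/2$, then $\|A^{-1}c\|_2\ge1$ gives $c^\top A^{-1}c\ge1/2$. For any direction $u$, let $M=\max_{x\in P}\langle u,x\rangle$. Then $\|u\|_2\le M$ and $\|Au\|_2\le M-\langle u,c\rangle$, so

$$\sqrt{u^\top Au+\tfrac14\langle u,c\rangle^2}\le M-\tfrac12\langle u,c\rangle.$$

Thus $P$ contains $c/2+(A+cc^\top/4)^{1/2}\mathbb B$, whose squared volume is $(1+c^\top A^{-1}c/4)\det A\ge\frac98\det A$. This proves (4).

Put $\tau=\sigma/(4\Omega)$ and $P_0=X$. In step $j$, find an ellipsoid in $P_j$ of volume $w_j\ge0.99\,W(P_j)$. Stop if $w_j<w_{\min}:=0.99\,\tau^Nw_0$. Otherwise all its semi-axes are at least $w_{\min}$. Round its center to a fixed grid, moving it by at most $w_{\min}/(100N)$, and propose the result $x_j$. The grid does not depend on the cuts.

The point $x_j$ is the center of an ellipsoid in $P_j$ of volume at least $(1-\frac1{100N})^Nw_j\ge0.98\,W(P_j)$. Set $P_{j+1}=\{x\in P_j:g_j(x)\le g_j(x_j)\}$. By (4), $W(P_{j+1})\le0.91\,W(P_j)$, which bounds the number of steps.

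The final polytope $P$ has $W(P)<\tau^NW(X)$. For any $x\in X$, it therefore misses a point $x'$ of $(1-\tau)x+\tau X$. Some cut has $g_j(x')>0$, and so $g_j(x)>-2\tau\Omega>-\sigma$. Hence $\min_X\max_jg_j>-\sigma$, and linear programming duality yields $\lambda$. □

## Cutting-Plane HSVI Algorithm

Algorithm 1 uses two operations on evaluators. `Table` precomputes and stores answers, while `Explore` improves accuracy by looking $k$ stages ahead. The algorithm builds a table just accurate enough for depth $t$ and searches the stages above it. The depth is chosen to balance the two costs.

> **Algorithm 1: Cutting-plane HSVI**
>
> **Data:** game $G$, belief $b^0$, discount factor $\gamma$, precision $\epsilon$, constant $\eta>0$
>
> 1. $\Theta\leftarrow32n/((1-\gamma)\epsilon)$, and $t\leftarrow$ the least integer with $K^{2t}\ge(\Theta\gamma^t)^{n-1}$.
> 2. $\delta\leftarrow\epsilon\gamma^{-t}/2$, $\ \zeta\leftarrow(1-\gamma)\delta/4$, and $\mathcal E\leftarrow$ the evaluator that returns $0$.
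> 3. If $\delta<1$, repeat $\lceil\log_{1/\gamma}(2/\delta)\rceil$ times: $\mathcal E\leftarrow\mathtt{Table}(\mathtt{Explore}(\mathcal E,1,\zeta),\zeta)$.
> 4. $k\leftarrow$ the least integer with $K^k\ge\ell^{\lceil3/\eta\rceil}$, and $L\leftarrow\lceil t/k\rceil$.
> 5. Repeat $L$ times: $\mathcal E\leftarrow\mathtt{Explore}(\mathcal E,k,\epsilon/(2L))$.
> 6. Return $\mathcal E(b^0)$.

Line 5 only nests procedures. They are executed in line 6.

### Point-Based Updates

We index the table by the sum of a belief and an $\alpha$-vector that is optimal for it. Rounding this index causes only a quadratic error.

**Lemma 3.** *Given a $\delta$-evaluator $\mathcal E$ and a rational $\zeta\in(0,1)$, we can build a $(\delta+\zeta)$-evaluator $\mathtt{Table}(\mathcal E,\zeta)$ with at most $\lceil\sqrt{2n/\zeta}\,\rceil^{n-1}$ entries per cell. Each entry takes $O(n\log(2/\zeta))$ calls to $\mathcal E$, and queries make no further calls. The remaining time per entry or query is polynomial in $n$ and the lengths of $\zeta$, the query, and the answers of $\mathcal E$.*

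*Proof.* Fix a cell $C$. Put $\sigma=\zeta/4$ and $Z=[-2,2]^{|C|-1}\times\{0\}$. Divide each side of $Z$ into $\lceil\sqrt{2n/\zeta}\,\rceil$ equal parts, and let $[w]$ be the center of a box containing $w$. Then $\|w-[w]\|_2^2\le2\zeta$. Both uses of Lemma 2 below have $\Omega=8$.

*Entries.* For each center $w$, run Lemma 2 on $\Delta(C)$. At a proposal $p_j$, obtain $\beta_j=\mathcal E(p_j)$ and return the cut $p\mapsto\langle\beta_j+p_j-w,\,p-p_j\rangle$. Store the belief $p_w=\sum_j\lambda_jp_j$ and the valid vector $\alpha_w=\sum_j\lambda_j\beta_j$.

By convexity, $\sum_j\lambda_j\langle\beta_j,p_j\rangle\ge v^*(p_w)-\delta$ and $\sum_j\lambda_j\|p_j\|_2^2\ge\|p_w\|_2^2$. Expanding the certificate of Lemma 2 gives

$$\langle\alpha_w,p\rangle\ge v^*(p_w)+\langle w-p_w,\,p-p_w\rangle-\delta-\sigma\qquad\text{for all }p\in\Delta(C).\tag{5}$$

*Queries.* Given $b$, run Lemma 2 on $Z$. At a proposal $w_j$, return the cut $w\mapsto\langle p_{[w_j]}-b,\,w-w_j\rangle$. Output the vector $\alpha_{[w_j]}$ that is largest at $b$.

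Let $\alpha^*$ be a valid vector attaining $v^*(b)$. Subtract a constant from all coordinates of $\alpha^*+b$ to obtain $w^*\in Z$. Some cut $j$ exceeds $-\sigma$ at $w^*$. Write $w=[w_j]$ and $e=p_w-b$. The coordinates of $e$ sum to zero, and $v^*(p_w)\ge v^*(b)+\langle\alpha^*,e\rangle$. So (5) gives

$$
\begin{aligned}
\langle\alpha_w,b\rangle&\ge v^*(b)+\langle w^*-w_j,e\rangle+\langle w_j-w,e\rangle+\|e\|_2^2-\delta-\sigma\\
&\ge v^*(b)-\tfrac14\|w_j-w\|_2^2-\delta-2\sigma\\
&\ge v^*(b)-\delta-\zeta.\qquad\square
\end{aligned}
$$

### Forward Exploration

Evaluating all $m$ leaves for each of roughly $m$ cuts would cost $m^2$ calls, which is too many. We instead let each player make a claim at each leaf. Player 1 claims a vector $z_h$ that he can guarantee, and player 2 claims an upper bound $u_h$ on the value. As in HSVI, we descend into a single successor, here one at which the claims conflict. If no claims conflict, we obtain a cut without any call.

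**Lemma 4.** *Given a $\delta$-evaluator $\mathcal E$, an integer $k\ge1$ and a rational $\zeta\in(0,1)$, there is a $(\gamma^k\delta+\zeta)$-evaluator $\mathtt{Explore}(\mathcal E,k,\zeta)$ that makes*

$$O\big(K^k\,n\,|\mathcal A_2|\log(K^k/\zeta)\big)$$

*calls to $\mathcal E$. Its queries and output have length polynomial in $K^k$, $\ell$ and the length of $\zeta$. Its own running time is polynomial in these quantities and the lengths of its input and of the answers of $\mathcal E$.*

*Proof.* Every evaluator is a $1$-evaluator, so assume $\delta\le1$. We round the input to a belief with denominator $\lceil8n/\zeta\rceil$, moving it by at most $\zeta/8$ in $\|\cdot\|_1$. We round the output down to multiples of $\zeta/4$. This preserves validity and costs at most $\zeta/2$ in total. It remains to reach error $\gamma^k\delta+\zeta/2$ at the rounded belief $b$.

*The search.* Let $X$ consist of all $(x,z,q,u)$, where $x$ is a plan, $q$ is a flow from $b$, and each leaf has a vector $z_h$ with entries in $[-2,1]$ and a number $u_h\in[0,2]$. This polytope has $O(K^kn|\mathcal A_2|)$ coordinates. Set $\Gamma_h=\{0\}$ at each leaf, and run Lemma 2 with $\sigma=\zeta/(6m)$ and $\Omega=5m$. Let $(\hat x,\hat z,\hat q,\hat u)$ be a proposal, and let $\hat y_h$ be the leaf vectors of $\hat q$.

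Suppose that some leaf has $\langle\hat z_h,\hat y_h\rangle>\hat x_h\hat u_h$. Then $\hat y_h\ne0$. Put $p=\hat y_h/\|\hat y_h\|_1$, obtain $\beta=\mathcal E(p)$, and add $\beta$ to $\Gamma_h$. Consider the affine functions

$$g^{(1)}=\langle\beta,y_h\rangle-u_h,\qquad g^{(2)}=\langle z_h,p\rangle-x_h\langle\beta,p\rangle.$$

At the proposal,

$$\hat x_h\,g^{(1)}+\|\hat y_h\|_1\,g^{(2)}=\langle\hat z_h,\hat y_h\rangle-\hat x_h\hat u_h>0.$$

So one of the two is positive there, and we return it as the cut.

If there is no such leaf, we return

$$g^{(3)}=\Big[\Lambda(\hat x,q)+\gamma^k\sum_h\hat x_hu_h\Big]-\Big[\Lambda(x,\hat q)+\gamma^k\sum_h\langle z_h,\hat y_h\rangle\Big],$$

which is nonnegative at the proposal. All three kinds of cuts are bounded by $5m$ in absolute value on $X$.

When the search ends, apply Lemma 1 with $D_h=\operatorname{conv}\Gamma_h$. Output the resulting valid vector, whose value at $b$ is $V(b)$. The bounds on calls, lengths and time follow from Lemmas 1 and 2.

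*Accuracy.* Let $q^\circ$ attain the first minimum in (3) for these sets $D_h$. Let $(x^*,z^*)$ attain the last maximum in (3) when all valid vectors are allowed. Consider the point of $X$ given by

$$x=x^*,\qquad z_h=z_h^*-(\delta x_h^*+\sigma)\mathbf 1,\qquad q=q^\circ,\qquad u_h=\max_{\beta\in\Gamma_h}\langle\beta,y_h^\circ\rangle+\sigma.$$

At this point, every cut $g^{(1)}$ is at most $-\sigma$. Every cut of the second kind satisfies

$$g^{(2)}\le x_h^*\big(v^*(p)-\delta-\langle\beta,p\rangle\big)-\sigma\le-\sigma.$$

By Lemma 2, some cut $g^{(3)}$ must therefore exceed $-\sigma$. Its first bracket is at most $V(b)+m\sigma$, by the choice of $q^\circ$. Its second bracket is at least $v^*(b)-\gamma^k\delta-m\sigma$, by the choice of $(x^*,z^*)$ and (2). Hence

$$V(b)\ge v^*(b)-\gamma^k\delta-(2m+1)\sigma\ge v^*(b)-\gamma^k\delta-\zeta/2.\qquad\square$$

The error $\delta$ is averaged over the leaves through (2), so it is not multiplied by their number. This is what allows a coarse table.

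### Convergence of the Algorithm

**Theorem 1.** *Fix $\eta\in(0,1]$. In every one-sided POSG, Algorithm 1 returns a valid $\alpha$ with $\langle\alpha,b^0\rangle\le v^*(b^0)\le\langle\alpha,b^0\rangle+\epsilon$. It is deterministic and runs in time*

$$\operatorname{poly}(\ell)\cdot\left(\frac{32\,n}{(1-\gamma)\,\epsilon}\right)^{(1+\eta)\kappa},\qquad\frac1\kappa=\frac2{n-1}+\frac{\log(1/\gamma)}{\log K},$$

*where the polynomial depends only on $\eta$.*

*Proof.* Since $\gamma^t=K^{-t/d}$, the condition in line 1 is equivalent to $K^t\ge\Theta^\kappa$. Thus $K^t\le K\Theta^\kappa$ and $1\le t=O(\ell^2)$.

*Accuracy.* Suppose that $\delta<1$. By Lemmas 3 and 4, a round of line 3 turns error $\delta'$ into $\gamma\delta'+2\zeta$. After $i$ rounds the error is at most $\gamma^i+\delta/2$, so line 3 ends with a $\delta$-evaluator. If $\delta\ge1$, the initial evaluator already is one. By Lemma 4, the error after line 5 is at most $\gamma^{kL}\delta+\epsilon/2\le\epsilon$.

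*Lengths.* We have $K^k\le K\ell^{\lceil3/\eta\rceil}=\operatorname{poly}(\ell)$. The queries and outputs of `Explore` have polynomial length regardless of its input and of the answers it receives. Lengths therefore do not accumulate across rounds or levels. Each table entry, table query, and run of `Explore` takes $\operatorname{poly}(\ell)$ time, excluding nested calls.

*Tables.* Line 3 has $O(\ell^2)$ rounds. The number of entries per cell is at most

$$\left\lceil\sqrt{\frac{8n}{(1-\gamma)\delta}}\,\right\rceil^{n-1}\le\left(\frac{16n}{(1-\gamma)\delta}\right)^{(n-1)/2}=(\Theta\gamma^t)^{(n-1)/2}\le K^t.$$

Each entry needs polynomially many queries to the previous table. So line 3 takes time $\operatorname{poly}(\ell)K^t$.

*Search.* Each run of `Explore` from line 5 makes at most $c_\eta K^k\ell^2$ calls, for a constant $c_\eta$. By padding the input we may assume $\ell\ge c_\eta$. The number of calls is then at most $K^k\ell^3\le K^{(1+\eta)k}$. Over $L$ levels, the number of runs and table queries is at most

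$$2K^{(1+\eta)kL}\le2K^{(1+\eta)(t+k)}\le\operatorname{poly}(\ell)\,\Theta^{(1+\eta)\kappa}.\qquad\square$$

### Strategies of the Players

Both players can compute their moves during play, as in (Horák et al. 2023). Player 1 does so by sampling an iterate of the solver, a device also used by Brown et al. (2020).

**Theorem 2.** *Each player has an $\epsilon$-optimal strategy whose randomized move in each stage can be computed within the bound of Theorem 1 for precision $(1-\gamma)\epsilon/4$.*

*Proof.* Put $\delta=(1-\gamma)\epsilon/4$, and let $\mathcal E$ be the $\delta$-evaluator built by Algorithm 1 for this precision. Both players use Lemma 2 with $\sigma=\delta$ and $\Omega=2$.

Given a proposal $q_j\in\Delta(C\times\mathcal A_2)$, let $\beta_j^{ao}$ be the answer of $\mathcal E$ at the normalization of $T_{ao}q_j$, or $0$ if that vector vanishes. Among the vectors $r_a+\gamma\sum_oT_{ao}^\top\beta_j^{ao}$, let $f_j$ be largest at $q_j$, and let $a_j$ be its action. Then

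$$\langle f_j,\cdot\rangle\le F,\qquad\langle f_j,q_j\rangle\ge F(q_j)-\delta.$$

*Player 1* keeps a valid vector $\alpha$, initially $\mathcal E(b^0)$. Write $\tilde\alpha(s,a')=\alpha(s)$. He searches $\Delta(C\times\mathcal A_2)$ with cuts $\langle f_j-\tilde\alpha,\,q-q_j\rangle$. By (1) and validity, $\langle f_j-\tilde\alpha,q_j\rangle\ge-\delta$. The certificate therefore gives

$$\sum_j\lambda_jf_j(s,a')\ge\alpha(s)-2\delta\qquad\text{for all }s,a'.$$

He draws $j$ from $\lambda$, plays $a_j$, and on observing $o$ adopts $\alpha'=\beta_j^{a_jo}$. Whatever player 2 does, the conditional expectation of $\mathcal R+\gamma\alpha'(s')$ is at least $\alpha(s)-2\delta$. Summing over the stages, he earns at least $v^*(b^0)-\delta-2\delta/(1-\gamma)\ge v^*(b^0)-\epsilon$.

*Player 2* keeps a belief $b$, initially $b^0$. She searches $\{q\ge0:\operatorname{mar}q=b\}$ with cuts $\langle f_j,q-q_j\rangle$ and puts $\bar q=\sum_j\lambda_jq_j$. Convexity and the certificate at a minimizer of $F$ give

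$$F(\bar q)\le\sum_j\lambda_j\langle f_j,q_j\rangle+\delta\le v^*(b)+2\delta.$$

She plays $\bar q(s,\cdot)/b(s)$. After $(a,o)$, she adopts the normalization of $T_{ao}\bar q$, rounded to a fixed grid within distance $\delta$ in $\|\cdot\|_1$. Undefined cases are resolved arbitrarily.

Let $U(b,p)$ be the best payoff of player 1 when she starts with $b$ and the state has law $p$. This is $1$-Lipschitz in $p$. Let $e=\sup_b(U(b,b)-v^*(b))$ over rational beliefs. Conditioning on the first stage gives $U(b,b)\le F(\bar q)+\gamma(e+2\delta)$. Hence $e\le4\delta/(1-\gamma)=\epsilon$.

Each move uses polynomially many calls to $\mathcal E$, and the stored vectors have polynomial length. □

## Optimality of the Exponent

The Strong Exponential Time Hypothesis (SETH) states that for every $\eta>0$ there is a clause width for which satisfiability on $N$ variables cannot be decided in time $O(2^{(1-\eta)N})$ (Impagliazzo and Paturi 2001). We build a game in which player 1 writes an assignment into the belief, and player 2 then checks one digit of it.

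### Construction of the Game

Fix $n,K\ge2$ and a rational $\gamma\in(0,1)$. Put $\nu=n-1$ and $\phi(p)=p^2-p$. Take a formula with $N$ variables and $\mu=\operatorname{poly}(N)$ nonempty clauses.

Let $\theta=\lceil\log_KN\rceil$ and $Q=2K^\theta$. A *symbol* is one of the $K^\theta$ even numbers $0,2,\dots,Q-2$. Through a fixed surjection, a symbol encodes the values of $\lfloor\theta\log_2K\rfloor$ variables. An assignment is encoded by symbols $\omega_{ij}$ with $1\le i\le\nu$ and $1\le j\le\rho$, where $\rho=\lceil N/(\nu\lfloor\theta\log_2K\rfloor)\rceil$. Put $J=\nu\rho$ and $t=\theta J$. For large $N$,

$$K^t=2^{N+o(N)},\qquad\rho=o(N),\qquad J\le Q,\qquad\gamma Q^2\ge1.\tag{6}$$

Fix a rule that selects $i\in\{1,\dots,\nu\}$ from $\lceil\log_2\nu\rceil$ fair bits, with probabilities $\pi_i\ge1/(2\nu)$.

Player 1 has $K$ actions, player 2 has actions $0,\dots,Q$, and there is one observation. Surplus actions in a stage duplicate others. Each cell has hidden states $s\in\{0,\dots,\nu\}$, and initially $s=0$. We first specify undiscounted *payoffs* in three phases.

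**Writing.** Player 1 types the $J$ symbols, using $\theta$ stages for each. Player 2 has no influence. Completing $\omega_{ij}$ adds $w=\omega_{ij}Q^{-j-1}\le1/J$ to a *register* $P_i$, initially zero.

The registers are represented only in the belief. At the $e$-th completion, the hidden state is redrawn with probability $1/e$. If redrawn, it becomes $i$ with probability $Jw$ and $0$ otherwise. By induction, after $e$ completions each state $i\ge1$ has probability $JP_i/e$. At the end it has probability

$$P_i=\sum_{j=1}^{\rho}\omega_{ij}Q^{-j-1}.$$

The payoff of the $e$-th completion, in terms of the state $s$ before it, is

$$-\pi_i\,w\Big(\frac{2(e-1)}J\,\mathbf 1[s=i]+w-1\Big).$$

Its expectation is $-\pi_i$ times the change in $\phi(P_i)$. The expected total of this phase is thus $-\sum_i\pi_i\phi(P_i)$.

**Challenge.** A *coin flip* is a stage of matching pennies with payoffs $\pm2$. It leaves the hidden state unchanged, and its outcome is the bit chosen by player 1.

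First, $\lceil\log_2\mu\rceil$ flips select a clause through a surjection. Next, in $O(\log N)$ stages, player 1 names a position $(i^*,j^*)$ and a symbol $\omega^*$ that would satisfy the clause in that position. Then further flips select a register $i$ by the fixed rule. Finally, the hidden state is replaced by $\mathbf 1[s=i]$. Only the flips carry payoffs.

**Test.** This phase has stages $j=0,\dots,\rho$. Let $I_j=[0,1]$, except that $I_{j^*}=[\omega^*/Q,(\omega^*+1)/Q]$ if $i=i^*$. In stage $j$, player 1 chooses an endpoint $\xi$ of $I_j$, and player 2 chooses $c\in\{0,\dots,Q\}$. The payoff is

$$Q^{-2j}\big[\phi(c/Q)+(2\xi-1)(s-c/Q)\big],\tag{7}$$

and the next hidden state is $c\bmod2$. After the test, the game enters an absorbing cell with payoff zero.

The test starts at a fixed stage $t_0=t+O(\log N)$. The reward in stage $\tau=0,1,\dots$ is $\gamma^{t_0-\tau}$ times the payoff, so the discounted reward is $\gamma^{t_0}$ times the total payoff. By (6), all rewards lie in $[-2,2]$. Rescaling them to $[0,1-\gamma]$ changes differences of values by a constant factor.

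A cell records the stage, the unfinished symbol, and the $O(\log N)$ actions of player 1 in the challenge. The game therefore has width $n$ and branching $K$, and it can be constructed in time $\operatorname{poly}(N)$.

### Value of the Constructed Game

**Lemma 5.** *If $i\ne i^*$ or $\omega^*=\omega_{i^*j^*}$, the test has value $\phi(P_i)$. Otherwise its value is at most $\phi(P_i)-Q^{-2\rho-2}$.*

*Proof.* Put $\omega_{i0}=0$ and $p_{\rho+1}=0$, and define $p_j=(\omega_{ij}+p_{j+1})/Q\in[0,1)$. Then $p_0=P_i$ is the probability that the test starts with $s=1$.

*Player 2.* In stage $j$, let her play $c=\omega_{ij}+1$ with probability $p_{j+1}$ and $c=\omega_{ij}$ otherwise, independently of the past. Symbols are even, so both $s$ and $c/Q$ have mean $p_j$. Both are independent of the actions of player 1, who observes nothing. The expectation of (7) is therefore

$$Q^{-2j}\,\mathbb E\,\phi(c/Q)=Q^{-2j}\phi(p_j)-Q^{-2j-2}\phi(p_{j+1}).$$

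These terms sum to $\phi(p_0)$, so the value never exceeds $\phi(p_0)$.

Suppose that $i=i^*$ and $\omega^*\ne\omega_{ij}$ for $j=j^*$. Distinct symbols differ by at least 2, so the endpoint $\xi_0$ of $I_j$ nearest to $p_j$ is at distance at least $1/Q$ from it. Let her deviate in this stage to $c=Q\xi_0$. Since $(\xi-\xi_0)(p_j-\xi_0)\le0$, the bracket in (7) has expectation at most

$$\phi(\xi_0)+(2\xi_0-1)(p_j-\xi_0)=\phi(p_j)-(p_j-\xi_0)^2.$$

Afterwards she plays $c=Qs$, which makes (7) zero. The total is at most $\phi(p_0)-Q^{-2j-2}$.

*Player 1.* In the remaining cases, $p_j\in I_j$ for all $j$. Let him randomize independently in each stage so that $\xi$ has mean $p_j$. Let $\psi_j(x)=\phi(x)-(x-p_j)^2$ be the tangent to $\phi$ at $p_j$. For any $s$ and $c$, with $s'=c\bmod2$, the expected bracket in (7) is

$$\psi_j(s)+Q^{-2}(c-\omega_{ij}-p_{j+1})^2\ \ge\ \psi_j(s)+Q^{-2}(s'-p_{j+1})^2\ =\ \psi_j(s)-Q^{-2}\psi_{j+1}(s').$$

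The inequality holds because $s'$ is a nearest integer to $p_{j+1}$ among those with the parity of $c-\omega_{ij}$. The equality uses $\phi(s')=0$. The sum over the stages telescopes, and $\psi_{\rho+1}\le0$ on $\{0,1\}$. So he earns at least $\psi_0(p_0)=\phi(p_0)$. □

**Theorem 3.** *Fix $n,K\ge2$, a rational $\gamma\in(0,1)$, and $\eta\in(0,1)$. Unless SETH fails, no algorithm approximates $v^*(b^0)$ within $\epsilon$ in time $\operatorname{poly}(\ell)\,\epsilon^{-(1-\eta)\kappa}$ on all one-sided POSGs with width $n$, branching $K$ and discount factor $\gamma$. This holds even for games with a single observation.*

*Proof.* We evaluate the constructed game backwards using (1), in units of payoffs. By (7), the values of the test lie in $[-2,2]$. Player 2 cannot affect the next belief in a coin flip. If its continuation values are $V_0,V_1\in[-2,2]$, its value is

$$\min_{|w|\le2}\max\{V_0+w,\,V_1-w\}=\tfrac12(V_0+V_1).$$

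So every flip acts as a fair coin, and each clause has weight at least $1/(2\mu)$. In the other stages before the test, player 1 simply maximizes.

If the formula is satisfiable, he writes a satisfying assignment and always names a symbol that he wrote. By Lemma 5, the test then returns $\sum_i\pi_i\phi(P_i)$, and it never returns more. This cancels the payoff of the writing phase, so the value is $0$.

If the formula is unsatisfiable, whatever he writes falsifies some clause. For that clause he must name $\omega^*\ne\omega_{i^*j^*}$, and register $i^*$ is tested with weight at least $1/(2\nu)$. By Lemma 5, the discounted value is at most $-\gamma^{t_0}Q^{-2\rho-2}/(4\mu\nu)$.

We have $\gamma^{-t}=K^{t/d}$ and $Q^{2\rho}=4^\rho K^{2t/\nu}$. By (6), the two cases can be distinguished at a precision $\epsilon$ with

$$1/\epsilon=K^{t/d+2t/\nu}\,2^{o(N)}=2^{N/\kappa+o(N)}.$$

Since $\ell=\operatorname{poly}(N)$, the assumed algorithm would decide satisfiability in time $2^{(1-\eta)N+o(N)}$ for every clause width. □

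The attacker is essential for this range of parameters. In a POMDP of width 2, the $j$-stage value function has at most $K^j$ pieces per cell, because sums and maxima of convex functions of one variable at most add their numbers of pieces. It can be computed in nearly linear time by sorting and queried by binary search. Searching $j$ further stages above it gives error $\gamma^{2j}$, and hence the exponent $d/2$. This is smaller than $\kappa=d/(2d+1)$ whenever $\gamma<K^{-2}$.

## Conclusions

We have strengthened the convergence guarantee for one-sided POSGs to a running-time bound with exponent arbitrarily close to $\kappa$. Under SETH, this exponent is optimal for every width, branching and discount factor.

The upper bound concerns the modified algorithm, and we prove no new bound for the original exploration heuristic. Its polynomial factor has degree $O(1/\eta)$, and we have not evaluated it experimentally. The hard games have a growing number of cells and of attacker actions. The best exponent for a single cell, or for a prescribed split of $K$ into actions and observations, is left open.
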